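\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator\tr{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\boldsymbol}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The order of correlations needed for efficient\\ Hamiltonian learning from Gibbs states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A commuting Hamiltonian of bounded degree can be learned efficiently from thermal correlation functions of one fixed order, at every temperature and to every accuracy. For a noncommuting Hamiltonian, Artymowicz observed that his semidefinite algorithm stalls at a plateau unless the order is raised. We prove that on bounded-degree graphs every efficient algorithm has such a plateau, and we bound its height. Unless $\mathsf{NP}=\mathsf{RP}$, learning to accuracy $\epsilon$ at inverse temperature $\beta$ requires correlation functions of $(\beta+\log(1/\epsilon))^{\Omega(1)}$ qubits, for $\beta$ above a constant and $\epsilon\le c/\log\beta$. Known algorithms match this up to the exponent. In particular, accuracy $1/n$ on $n$ qubits at a fixed low temperature requires order $(\log n)^{\Omega(1)}$. The bound holds even when the data are exponentially precise and only one coefficient is unknown. The proof constructs a system of $\mathrm{poly}(k)$ qubits in which a change of one field is exactly invisible to all $k$-body observables.
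\end{abstract}

\section{Introduction}
This work asks how many qubits must enter a single correlation function before the Hamiltonian of a Gibbs state can be computed efficiently. We call this number the \textit{order} of a learning algorithm. Information theory asks for very little: the expectation values of the Hamiltonian's own terms determine it \cite{AAKS}. Inverting those numbers is computationally hard even for classical systems \cite{Montanari,BGS}, but classically the difficulty is shallow. The marginal on a spin and its neighbours reveals the couplings of that spin exactly. An order independent of temperature and accuracy also suffices for every commuting Hamiltonian of bounded degree \cite{AAKSnote,AFFS}.

The semidefinite algorithm of Artymowicz \cite{Art} behaves differently on a noncommuting Hamiltonian. As the noise in the data is lowered, its error falls to a plateau, which can be lowered only by supplying more correlations. The general algorithms with proven guarantees \cite{BLMT,Nar,CAN} also use an order that grows with the inverse temperature $\beta$ and the inverse accuracy $1/\epsilon$. Chen, Anshu and Nguyen ask whether measurements of constant size could suffice, and suggest that a power of $\beta$ is unavoidable \cite[Section I\,C]{CAN}. We determine the necessary growth of the order up to a polynomial.

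There are two results. The first is unconditional (Theorem \ref{thm:hide}). We construct a bounded-degree system of $\mathrm{poly}(k)$ qubits in which the field on one spin can be changed, and the change compensated by the environment, so that all correlation functions of order $k$ stay exactly the same. The change can be as large as $e^{-\mathrm{poly}(k)}$ at a fixed temperature, and of order $1/\log k$ when $\beta\ge \mathrm{poly}(k)$. The reason is algebraic. In this system the contribution of each excited state to a correlation function is a conjugate of the contribution of the ground state, so no observable of low order can isolate a rare thermal fluctuation.

The second result turns this into a bound on all algorithms (Theorem \ref{thm:hard}). Together with the known upper bounds, it shows that unless $\mathsf{NP}=\mathsf{RP}$ the least order that permits efficient learning on bounded-degree graphs is
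\begin{align}
k_*(\beta,\epsilon)=\big(\beta+\log(1/\epsilon)\big)^{\Theta(1)}
\end{align}
for $\beta\ge\beta_0$ and $\epsilon\le c/\log\beta$. For commuting Hamiltonians the same quantity is $O(1)$. The growth of the order in existing algorithms is therefore a cost of noncommutativity, and no better relaxation or post-processing will remove it.

Section \ref{sec:hide} states the unconditional theorem and Section \ref{sec:hard} the lower bound. Section \ref{sec:model} describes the model behind both, and Section \ref{sec:outlook} lists what remains open. Earlier work is discussed in Appendix \ref{sec:comparison}. The proofs are in Appendix \ref{sec:proofs}, and matters of finite precision are in Appendix \ref{sec:precision}.

\section{Two fields with the same correlations}\label{sec:hide}
All Hamiltonians have the form $h=\sum_\alpha\lambda_\alpha p_\alpha$, with distinct non-identity Pauli strings $p_\alpha$ and $|\lambda_\alpha|\le1$. The \textit{weight} of a string is the number of qubits it acts on. We say $h$ has \textit{degree} at most $\mathfrak d$ if each $p_\alpha$ has weight at most $\mathfrak d$ and each qubit occurs in at most $\mathfrak d$ terms.

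A \textit{controlled Hamiltonian} $g$ acts on $d$ control qubits, one target qubit and some interior qubits, and is diagonal on the controls and the target. Write $\sigma\in\{\pm1\}^d$ and $z=\pm1$ for their values, and $g_z(\sigma)$ for the resulting Hamiltonian of the interior. Add a field $-\mu z$, and couple the controls to a classical environment. Summing over the environment produces a positive function $w(\sigma)$, and the state of the system is proportional to
\begin{align}
\sum_{\sigma,z}w(\sigma)\,e^{\beta\mu z}\,|\sigma,z\rangle\langle\sigma,z|\otimes e^{-\beta g_z(\sigma)}.\label{eqn:state}
\end{align}
Its correlation functions are built from
\begin{align}
F_{z,p}(\sigma):=\tr\big(p\,e^{-\beta g_z(\sigma)}\big),
\end{align}
where $p$ is a Pauli string on the interior. Regard functions of $\sigma$ as vectors in $(\R^2)^{\otimes d}$, with the standard inner product. Given an integer $t$, let $\mathcal F_z$ be the span of all $TF_{z,p}$, where $p$ has weight at most $t$ and $T$ is a linear operator acting on at most $t$ tensor factors. Diagonal operators $T$ describe measurements of the controls. The others are needed because an observer may also measure the environment.

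An environment at positive temperature cannot produce an arbitrary $w$. We call $w$ \textit{admissible} if
\begin{align}
1\le w\le e^\beta\qquad\text{and}\qquad\big((1-e^{-\beta})^{-d}-1\big)(\max w-\min w)\le\min w.\label{eqn:admissible}
\end{align}

\begin{theorem}\label{thm:hide}
There are absolute constants $\mathfrak d_1,t_0$ and $c_1>0$ with the following property. Let $t\ge t_0$, $\beta\ge2$ and $\mu\ge0$, and suppose that either
\begin{enumerate}[i)]
\item $\beta\mu\le\exp(-t^{13.5})$, or
\item $\beta\ge t^{10.9}$ and $\mu\le c_1/\log t$.
\end{enumerate}
Then there are a controlled Hamiltonian of degree at most $\mathfrak d_1$, with $t^4\le d=O(t^4)$ controls and $O(t^4\log t)$ qubits, and admissible functions $w_0,w_1$ such that
\begin{align}
e^{\beta\mu z}\langle w_1,F\rangle=e^{\beta\mu}\langle w_0,F\rangle\qquad\text{for all }z=\pm1,\ F\in\mathcal F_z.\label{eqn:hide}
\end{align}
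\end{theorem}
In particular, the state (\ref{eqn:state}) with environment $w_1$ and field $\mu$ has exactly the same $t$-qubit marginals as the state with environment $w_0$ and no field. For a classical system of bounded degree this is impossible for any $\mu\ne0$, because the law of $z$ given its neighbours determines $\mu$.

\section{The lower bound}\label{sec:hard}
Fix $\mathfrak d$, a rational $\beta$ and a constant $c>0$. A \textit{learner of order $k$} receives the list of terms $p_\alpha$ of an $n$-qubit Hamiltonian of degree at most $\mathfrak d$. It may ask for $\tr(\rho p)$, where $\rho=e^{-\beta h}/\tr(e^{-\beta h})$, for any Pauli string $p$ of weight at most $k$. The qubits of $p$ need not be close to each other. Each answer has error at most $2^{-n^c}$. The learner has \textit{accuracy} $\epsilon$ if, for all large $n$, it returns every $\lambda_\alpha$ to within $\epsilon$ with probability at least $2/3$. It is \textit{efficient} if it runs in randomized time polynomial in $n$. When $k,\beta,\epsilon$ are constants, the polynomial may depend on them arbitrarily.

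\begin{theorem}\label{thm:hard}
There are absolute constants $\mathfrak d,\beta_0,k_0$ and $c>0$ with the following property. Let $k\ge k_0$ and $\beta\ge\beta_0$, and suppose that either
\begin{enumerate}[i)]
\item $\epsilon\le\exp(-k^{14})$, or
\item $\beta\ge k^{11}$ and $\epsilon\le c/\log k$.
\end{enumerate}
Then no efficient learner of order $k$ has accuracy $\epsilon$, unless $\mathsf{NP}=\mathsf{RP}$. This remains true if all coefficients but one are given to the learner with error $2^{-n^c}$.
\end{theorem}
The same reduction rules out efficient quantum learners unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

The algorithm of Bakshi, Liu, Moitra and Tang \cite{BLMT}, as improved by Narayanan \cite{Nar}, is efficient and has order $\mathrm{poly}(\beta)\log(1/\epsilon)$; see also \cite[Table I]{CAN}. Let $k_*(\beta,\epsilon)$ be the least order of an efficient learner with accuracy $\epsilon$. Applying Theorem \ref{thm:hard} with $k=\lfloor(\log(1/\epsilon))^{1/14}\rfloor$ and with $k=\lfloor\beta^{1/11}\rfloor$ gives:
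\begin{corollary}\label{cor:law}
If $\mathsf{NP}\ne\mathsf{RP}$, then for $\beta\ge\beta_0$ and $\epsilon\le c/\log\beta$,
\begin{align}
\Omega\Big(\big(\beta+\log(1/\epsilon)\big)^{1/14}\Big)\le k_*(\beta,\epsilon)\le\mathrm{poly}(\beta)\log(1/\epsilon).
\end{align}
\end{corollary}
The reduction is uniform in $k$, so the order may grow with the system:
\begin{corollary}\label{cor:n}
Fix $\beta\ge\beta_0$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner of order $(\log n)^{1/14}$ has accuracy $1/n$.
\end{corollary}
Here order $O(\log n)$ suffices \cite{BLMT}.

Consider the algorithm of \cite{Art} with perturbing operators of weight at most $k$. It has order at most $2k+\mathfrak d$. So if $\mathsf{NP}\neq\mathsf{RP}$, then for $k\ge k_0$ and $\beta\ge\beta_0$ its worst-case plateau is at least $\exp(-(2k+\mathfrak d)^{14})$, and the same holds for any other efficient use of the same data.

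\section{The model}\label{sec:model}
The system in Theorem \ref{thm:hide} is a Majorana impurity coupled equally to $d$ wires of length $\ell=O(\log d)$. The control $\sigma_j$ switches the last bond of wire $j$, and the target switches the coupling to the impurity. A tree of beam splitters realizes this with bounded degree.

\subsubsection*{Definition}
Set $b=1025$, let $\ell$ be the least odd integer with $b^{\ell-2}\ge t^4$, and put $d=b^{\ell-2}$. Label the wires by words $j\in\{0,\ldots,b-1\}^{\ell-2}$, and write $\bs0$ for the zero word. Take Majorana operators $\gamma_0$ and $\gamma_{j,r}$, $1\le r\le\ell$, each squaring to one. Their number $d\ell+1$ is even.

Fix a real orthogonal $b\times b$ matrix whose zeroth column has all entries $b^{-1/2}$. For $1\le r\le\ell-2$, let the $d\times d$ orthogonal matrix $\bs O_r$ apply it to the $r$th letter of a word if all later letters are zero, and act as the identity otherwise. Define
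\begin{align}
g^0_z(\sigma)=\frac{\ii}{2}\bigg[\frac{1+z}{\sqrt2}\,\gamma_0\gamma_{\bs0,1}+\sum_{r=1}^{\ell-2}\sum_{j,j'}(\bs O_r)_{jj'}\gamma_{j',r}\gamma_{j,r+1}+\sum_j\frac{1+\sigma_j}2\gamma_{j,\ell-1}\gamma_{j,\ell}\bigg].\label{eqn:model}
\end{align}
Rotate layer $r\le\ell-2$ by $\bs O_{\ell-2}\cdots\bs O_r$. This rotation does not depend on $\sigma$, and we call the result the \textit{wire basis}. In it the last two sums describe $d$ decoupled wires with unit hopping. Wire $j$ has $\ell$ sites if $\sigma_j=1$, and has $\ell-1$ sites and an isolated site otherwise. The operator $\gamma_{\bs0,1}$ becomes the normalized sum of the first sites of all the wires.

For $z=-1$ the partition function is a product over the wires. We cancel its dependence on $\sigma$ by adding a field of size at most $1/4$ to each control, and call the result $g$.

\subsubsection*{Encoding in qubits}
The coupling graph of (\ref{eqn:model}) consists of single edges and complete bipartite blocks on $2b$ vertices. Each block attaches $b-1$ previously untouched wires to the component of the impurity, so every cycle lies inside one block. Choose a spanning tree that has diameter at most three inside each block. Order its edges, place a qubit on each, and set
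\begin{align}
p_e=X_e\prod_{e'<e,\ e'\text{ meets }e}Z_{e'}.
\end{align}
Two of these anticommute exactly when their edges share a vertex, as do the bilinears $\ii\gamma_u\gamma_v$ on the edges of the tree. On both sides, products over distinct sets of edges are orthogonal for the trace. So $\ii\gamma_u\gamma_v\mapsto p_{uv}$ extends to a $*$-isomorphism from the even Majorana algebra onto the algebra of the $p_e$, preserving the normalized trace. It turns $g$ into a controlled Hamiltonian of bounded degree with $d\ell$ interior qubits.

The product of the $p_e$ over a set of edges acts nontrivially on every edge of that set. Hence a Pauli string $p$ of weight at most $t$ either lies outside this algebra, so that $F_{z,p}=0$, or represents a product of at most $2t$ Majorana operators.

\subsubsection*{The collective modes}
Put $y=d^{-1}\sum_j\sigma_j$, and suppose $|y|<1$ and $z=1$. The impurity couples only to the symmetric combination of the long wires and to that of the short wires. These form a path of $2\ell$ sites, with hoppings $\sqrt{1+y}$ and $\sqrt{1-y}$ next to the impurity. Let $U_m(2\cos\theta)=\sin((m+1)\theta)/\sin\theta$ be the characteristic polynomial of the uniform path on $m$ sites, and abbreviate $U=U_{2\ell}$. Since $U_{\ell-1}^2-U_\ell U_{\ell-2}=1$, the collective path has characteristic polynomial
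\begin{align}
EU_\ell U_{\ell-1}-(1+y)U_{\ell-1}^2-(1-y)U_\ell U_{\ell-2}=U(E)-y.\label{eqn:charpoly}
\end{align}
Denote its roots by $\pm E_1(y),\ldots,\pm E_\ell(y)$, with $E_a>0$. The many-body energies of the collective modes are $-\phi_s(y)$, where
\begin{align}
\phi_s(y)=\frac12\sum_{a=1}^\ell s_aE_a(y),\qquad s\in\{\pm1\}^\ell.
\end{align}
We write $s=+$ for the ground state $(1,\ldots,1)$, and $\phi=\phi_+$.

Two features of these $2^\ell$ levels drive the proof. They are all branches of one algebraic function of $y$, and their number is only a small power of $d$. We will deduce that an observable of low order that is small in the ground state is small in every excited state. At low temperature all correlation functions with $z=1$ therefore grow with $y$ like $e^{\beta\phi(y)}$, while those with $z=-1$ are polynomials. The environment can then reweight the two values of $z$ independently.

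\section{Outlook}\label{sec:outlook}
Three gaps remain. First, the exponents $11$ and $14$ are not optimized, and we do not know whether $k_*$ is linear in $\log(1/\epsilon)$ at a fixed temperature. Second, the low-temperature bound needs accuracy of order $1/\log\beta$, because the ground-state energy of our model varies with $y$ only at a rate of order $1/\ell$. Third, the model needs a tree of logarithmic depth. On a lattice of fixed dimension the wires would have polynomial length and exponentially many collective levels, and our argument gives no polynomial bound there.

\appendix
\section{Comparison to other work}\label{sec:comparison}
We know of no published lower bound on the order of an efficient learner that grows with $\beta$ or $1/\epsilon$ at fixed degree.

\subsubsection*{Learning algorithms}
The algorithm of \cite{Art} imposes the matrix energy--entropy balance inequality of \cite{FFS}. For commuting Hamiltonians, a fixed level of this hierarchy has error proportional to the noise in the data \cite[Theorem 6]{AFFS}. Theorem \ref{thm:hard} excludes such a statement for general Hamiltonians unless $\mathsf{NP}=\mathsf{RP}$. The algorithms of \cite{BLMT,Nar,CAN,Ber,Yang} use observables whose support grows with $\beta$ and $1/\epsilon$.

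A fixed order does suffice at high temperature \cite{HKT} and on spin chains \cite{KG}, where thermal expectation values can be computed efficiently. In particular, the plateau on the chain studied in \cite{Art} can be avoided by other methods. Our bound concerns the worst case over bounded-degree graphs.

The question in \cite{CAN} is phrased in terms of entangling measurements. We bound the number of qubits per correlation function, which is a different resource. Measuring every qubit separately and multiplying the outcomes estimates correlations of high order, and our theorem does not restrict this.

\subsubsection*{Hardness of learning from moments}
The closest earlier results are those of Montanari \cite{Montanari} and of Bresler, Gamarnik and Shah \cite{BGS}. They show that learning a classical model from its sufficient statistics is hard, by using the learner to approximate a partition function. At bounded degree, that hardness disappears at a larger constant order. Jayakumar et al.\ \cite{JSVLM} study how many moments make learning easy for Ising models of bounded $\ell_1$ width, and give upper bounds. The low-degree bounds of \cite{CGHQ} give evidence of hardness for random ensembles under restricted measurement strategies.

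\subsubsection*{Borrowed techniques}
Hiding a computation from a few probes by additive secret sharing is due to Ishai, Sahai and Wagner \cite{ISW}. Broadbent and Grilo \cite{BG} used states with efficiently simulable marginals to prove hardness of a marginal problem. Storing a bit in the phase of a large gadget with nearly independent terminals follows Sly \cite{Sly}. The encoding in Section \ref{sec:model} is a variant of that of Bravyi and Kitaev \cite{BK}. Proposition \ref{prop:conjugates} is a Bernstein inequality for algebraic functions in the spirit of \cite{RY}, and we prove it with the classical arithmetic arguments of Eisenstein and Liouville.

\section{Proofs}\label{sec:proofs}
We state four propositions, derive the theorems from them, and then prove the propositions. Throughout, $t$ is sufficiently large, and $C,C_1,C_2$ denote large absolute constants.

The variable $y$ lies on the grid $Y=\{-1,-1+2/d,\ldots,1\}$. Define two windows
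\begin{align}
Y_L=Y\cap[-\tfrac1{20},-\tfrac1{40}],\qquad Y_R=Y\cap[0,\tfrac1{20}],
\end{align}
and let $\|\cdot\|_L$, $\|\cdot\|_R$ and $\|\cdot\|_{LR}$ be the maximum norms on them and on their union. With integers $C_1$ and $C_2$ fixed by Propositions \ref{prop:form} and \ref{prop:conjugates}, set
\begin{align}
K=C_1\ell^2t,\qquad N=2^\ell K,\qquad W=C_2\ell^2N^2,\qquad\beta_1=t^{10.9}.
\end{align}
We have $d=\Theta(t^4)$ and $\ell=\Theta(\log t)$. Since $b>4^5$, we also have $4^\ell=O(t^{0.8})$. Therefore
\begin{align}
N=O(\ell^2t^{1.4}),\quad W=O(\ell^6t^{2.8}),\quad tW\log d=o(d),\quad \ell d^2W\log d=o(\beta_1).\label{eqn:scales}
\end{align}

The polynomial $U$ has $2\ell$ simple real roots, so its $2\ell-1$ critical points $E_c$ are real and simple. Between consecutive roots there is a point with $|\sin((2\ell+1)\theta)|=1$, so $|U(E_c)|\ge1$. Hence the $E_a(y)$ are holomorphic in the disc $|y|<1$. There $|E_a|\le3$, since $|U(E)|>1$ for $|E|>3$. Put
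\begin{align}
\delta(y)=(1-y^2)\prod_{E_c}\big(1-y/U(E_c)\big).
\end{align}
For real $|y|\le1/10$ we have $2^{-\ell}\le\delta(y)\le2^\ell$.

For a real symmetric polynomial $q$ in $\ell$ variables, of total degree at most $K$, define
\begin{align}
q_s(y)=q\big(s_1E_1(y),\ldots,s_\ell E_\ell(y)\big),\qquad\|q\|=\max_s\sup_{|y|<1}|q_s(y)|,
\end{align}
where the supremum is over the complex disc. Let $\mathcal Q$ be the space of such polynomials modulo those with $\|q\|=0$. Let $\mathcal G_\beta$ be the space of functions on $Y_L\cup Y_R$ of the form
\begin{align}
f(y)=\sum_{j=-t}^t\Phi_{q^{(j)}}(y+2j/d),\qquad\Phi_q(y):=\delta(y)^{-t}\sum_sq_s(y)e^{\beta\phi_s(y)},\label{eqn:class}
\end{align}
with $q^{(j)}\in\mathcal Q$. All arguments $y+2j/d$ lie in $[-1/10,1/10]$. Finally, let $\mathcal P$ be the space of real polynomials in $y$ of degree at most $K$.

\begin{prop}[Form of the correlation functions]\label{prop:form}
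Let $\overline F(y)$ be the average of $F$ over the $\sigma$ with a given $y$. If $F\in\mathcal F_{-1}$, then $\overline F$ agrees on $Y$ with an element of $\mathcal P$. If $F\in\mathcal F_{+1}$, then $\overline F$ agrees on $Y_L\cup Y_R$ with an element of $\mathcal G_\beta$.
\end{prop}

\begin{prop}[The ground state controls the excited states]\label{prop:conjugates}
We have $\dim\mathcal Q\le N+1$. For every $q\in\mathcal Q$, any $W$ consecutive points of $Y\cap[-1/10,1/10]$ include one at which $|q_+(y)|\ge d^{-W}\|q\|$.
\end{prop}

\begin{prop}[Growth at low temperature]\label{prop:growth}
Let $\beta\ge\beta_1$, let $f$ be as in (\ref{eqn:class}), and let $P\in\mathcal P$. Then
\begin{enumerate}[i)]
\item $\max_j\|q^{(j)}\|\le d^{2W}\|f\|_R$,
\item $\|f\|_L\le e^{-\beta/(2000\ell)}\|f\|_R$,
\item $\|f\|_R$ and $\max_{[-1,1]}|P|$ are both at most $4d^{K+1}\|f+P\|_{LR}$.
\end{enumerate}
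\end{prop}

The last proposition builds the environment. We identify bits with signs, and write $x_A=\prod_{u\in A}x_u$.
\begin{prop}[The environment]\label{prop:env}
Let $\beta\ge\beta_0$ and let $k\le d\le B$ be integers. Let $\mathcal C$ be a Boolean circuit of size at most $S_0$, with an accept bit and $d$ output bits, that accepts at least one input. Let $\pi$ be the law of its output on a uniformly random accepted input.

There are a number $m\in[1-e^{-\beta},1]$ and a classical Hamiltonian of degree $O(1)$ on $\mathrm{poly}(S_0,B)$ spins $x_u$, among them $\sigma_1,\ldots,\sigma_d$, with the following property. For every set $A$ of at most $k$ spins there is an operator $T_A$ on at most $11k$ factors of $(\R^2)^{\otimes d}$ such that, in the Gibbs measure and for every $F$,
\begin{align}
\big|\E[x_AF(\sigma)]-\langle\bs M\pi,T_AF\rangle\big|\le2^{-B}\max|F|,\qquad\bs M:=\begin{pmatrix}\frac{1+m}2&\frac{1-m}2\\[2pt]\frac{1-m}2&\frac{1+m}2\end{pmatrix}^{\otimes d}.
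\end{align}
Here $T_\emptyset=1$ and $\|T_A\|\le2^{O(k)}$, and $m$ depends only on $\beta,k,B,S_0$. Given $\mathcal C$, the Hamiltonian, $m$ and each $T_A$ can be computed to $B$ bits in time $2^{O(k^5)}\mathrm{poly}(S_0,B)$.
\end{prop}

We will use the following interpolation estimate twice.
\begin{lemma}\label{lem:interp}
Let $G$ be holomorphic in $|x|<10\varrho$, and let $x_1,\ldots,x_M\in[-\varrho,\varrho]$, $M\ge2$, have mutual distances at least $\eta$. Then for complex $|x|\le\varrho$,
\begin{align}
|G(x)|\le M(2\varrho/\eta)^M\max_i|G(x_i)|+2\cdot4^{-M}\sup|G|.
\end{align}
\end{lemma}
\begin{proof}
The first term bounds the Lagrange interpolant. The remainder is $\frac1{2\pi\ii}\oint\frac{G(\xi)}{\xi-x}\prod_i\frac{x-x_i}{\xi-x_i}\,d\xi$. Letting the radius of the contour tend to $10\varrho$ bounds it by $\frac{10}9(\frac29)^M\sup|G|$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:hide}}
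Let $n_y\le2^d$ be the number of $\sigma$ with a given $y$. We take $w_\zeta(\sigma)=v_\zeta(y)/n_y$ for $\zeta=0,1$, so that $\langle w_\zeta,F\rangle=\langle v_\zeta,\overline F\rangle$. Given $v_0$, suppose $\nu$ is supported on $Y_L\cup Y_R$ and satisfies
\begin{align}
\langle\nu,f\rangle=0\quad(f\in\mathcal G_\beta),\qquad\langle\nu,P\rangle=\langle v_0,P\rangle\quad(P\in\mathcal P).\label{eqn:nu}
\end{align}
By Proposition \ref{prop:form}, the choice $v_1=v_0+(e^{2\beta\mu}-1)\nu$ then gives (\ref{eqn:hide}). It remains to find $v_0$ and $\nu$ that make $w_0,w_1$ admissible.

Part $ii)$.

Let $v_0=\bs1_{Y_L}+d^{-K-3}$. By Lagrange interpolation at $K+1$ points of $Y_L$, the functional $P\mapsto\sum_{y\in Y}P(y)$ is represented by a vector on $Y_L$ with entries of size at most $(d+1)d^K$. So there is $u:Y_L\to[0,2]$ with $\langle u,P\rangle=\langle v_0,P\rangle$ on $\mathcal P$.

By Proposition \ref{prop:growth}, the functional $f+P\mapsto\langle u,f\rangle$ is well defined on $\mathcal G_\beta+\mathcal P$. Its norm with respect to $\|\cdot\|_{LR}$ is at most $8d^{K+2}e^{-\beta/(2000\ell)}$. By the Hahn--Banach theorem it is represented by a vector $\nu'$ on $Y_L\cup Y_R$ whose $\ell_1$ norm obeys the same bound. Then $\nu=u-\nu'$ satisfies (\ref{eqn:nu}).

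Choose $c_1$ so that $\mu\le1/(8000\ell)$. By (\ref{eqn:scales}), $e^{2\beta\mu}\|\nu'\|_1\le d^{-K-3}/2$. As $u\ge0$, both $v_0$ and $v_1$ take values in $[d^{-K-3}/2,\,3e^{2\beta\mu}]$. After multiplication by a common constant, $w_0$ and $w_1$ take values in $[1,e^{\beta/2}]$. Since $(1-e^{-\beta})^{-d}-1\le e^{-\beta/2}$, they are admissible.

Part $i)$.

We continue a determinant analytically from $\beta_1$ to a temperature of order one. Choose Auerbach bases of $\mathcal Q$ and of $\mathcal P$, the latter with the maximum norm on $[-1,1]$. These are bases of unit vectors in which each coordinate of a vector is bounded by its norm. Form the matrix with rows indexed by $Y_L\cup Y_R$ whose columns are the basis polynomials and the functions $\Phi_q(y+2j/d)$ at inverse temperature $\beta'$, for $q$ in the basis and $|j|\le t$. It has $D=O(tN)$ columns.

At $\beta'=\beta_1$, Proposition \ref{prop:growth} shows that each coefficient of a combination of the columns is at most $d^{3W}$ times the maximum norm of the combination. So the least singular value is at least $d^{-3W}D^{-1/2}\ge e^{-d}$. There are at most $2^d$ minors of size $D$, so by the Cauchy--Binet formula one of them, $\Delta(\beta')$, satisfies $|\Delta(\beta_1)|\ge e^{-2dD}$.

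The entries are entire in $\beta'$ and bounded by $2^{\ell(t+1)}e^{2\ell|\beta'|}$. Thus for $H=\lceil CD\ell\beta_1\rceil$ we have
\begin{align}
|\Delta(\beta_1)|\ge e^{-H},\qquad|\Delta(\beta')|\le e^H\quad\text{for }|\beta'|\le10\beta_1.
\end{align}
Apply Lemma \ref{lem:interp} with $\varrho=\beta_1$ and the nodes $1+i/(3H)$, $1\le i\le3H$. The remainder is at most $e^{-H}/2$. So some node $\beta'\in[1,2]$ has $|\Delta(\beta')|\ge e^{-O(H\log H)}$. By (\ref{eqn:scales}), $H\log H=o(t^{13.4})$.

Take the model of Section \ref{sec:model} for this $\beta'$ and multiply it by $\beta'/\beta\le1$. At inverse temperature $\beta$ it satisfies Proposition \ref{prop:form} with $\mathcal G_{\beta'}$. Let $v_0(y)=2n_y$, so that $w_0=2$. Cramer's rule for the minor $\Delta(\beta')$ solves (\ref{eqn:nu}), for $\mathcal G_{\beta'}$, with $\max|\nu|\le\exp(t^{13.4})$. If $\beta\mu\le\exp(-t^{13.5})$, then $|w_1-2|\le2^{-d-1}$. Since $(1-e^{-\beta})^{-d}\le2^d$, both functions are admissible.\qed

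\subsubsection*{Proof of Theorem \ref{thm:hard}}
We give the reduction with exact arithmetic. Rounding and running time are treated in Appendix \ref{sec:precision}.

Let $t=11k$ and choose a rational $\mu\in(2\epsilon,3\epsilon]$. For $c$ small and $k_0$ large, Theorem \ref{thm:hide} applies: through part $ii)$ if $\beta\ge k^{11}$, and through part $i)$ otherwise. Let $g,w_0,w_1$ be as in that theorem.

Let $\psi$ be a Boolean formula with exactly one satisfying assignment, and let $\zeta\in\{0,1\}$ be the first bit of that assignment. A randomized polynomial-time algorithm for finding $\zeta$ implies $\mathsf{NP}=\mathsf{RP}$. Indeed, by relabelling it finds every bit, the result can be checked, and satisfiability reduces to instances with a unique solution by the theorem of Valiant and Vazirani \cite{VV}.

The matrix $\bs M^{-1}$ fixes constants, and $\|\bs M^{-1}-1\|\le m^{-d}-1$ in the operator norm induced by the maximum norm. So (\ref{eqn:admissible}) gives $\bs M^{-1}w_0\ge0$ and $\bs M^{-1}w_1\ge0$. Let $\pi_0,\pi_1$ be these vectors normalized to probability distributions. Let $\mathcal C$ be the circuit that reads an assignment and a seed, accepts if the assignment satisfies $\psi$, and uses the seed to sample $\pi_0$ or $\pi_1$ according to the first bit of the assignment. It can be written down without knowing $\zeta$, and its output law satisfies $\bs M\pi\propto w_\zeta$.

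Let $h_{\mathcal C}$ be the Hamiltonian of Proposition \ref{prop:env}, identify its spins $\sigma_j$ with the controls of $g$, and set
\begin{align}
h=h_{\mathcal C}+g-\zeta\mu z.
\end{align}
This has bounded degree, and only its last coefficient depends on $\zeta$.

A Pauli string that acts by $X$ or $Y$ on the environment, the controls or the target has expectation zero. Any other string of weight at most $k$ has the form $x_Az^ap$ with $a\in\{0,1\}$. Up to the error in Proposition \ref{prop:env}, its expectation is
\begin{align}
\frac{\sum_zz^ae^{\beta\zeta\mu z}\,\E[x_AF_{z,p}]}{\sum_ze^{\beta\zeta\mu z}\,\E[F_{z,1}]}
\approx\frac{\sum_zz^ae^{\beta\zeta\mu z}\langle w_\zeta,T_AF_{z,p}\rangle}{\sum_ze^{\beta\zeta\mu z}\langle w_\zeta,F_{z,1}\rangle}
=\frac{\sum_zz^a\langle w_0,T_AF_{z,p}\rangle}{\sum_z\langle w_0,F_{z,1}\rangle}.\label{eqn:simulate}
\end{align}
The last step is (\ref{eqn:hide}), since $T_AF_{z,p}\in\mathcal F_z$. The right-hand side can be computed from $\psi$ alone, so we can answer every query of the learner. Its estimate of the last coefficient has error less than $\mu/2$, and reveals $\zeta$.\qed

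\subsubsection*{Proof of Proposition \ref{prop:form}}
Write $g^0_z=\frac14\sum_{u,v}(\bs H_z)_{uv}\gamma_u\gamma_v$, with $\bs H_z$ imaginary and antisymmetric. Its Gibbs state is Gaussian, with two-point matrix $1+\tanh(\beta\bs H_z/2)$. By Wick's theorem, the expectation of a product of at most $2t$ Majorana operators in a Gaussian state is a fixed polynomial of degree at most $t$ in the two-point matrix. We may take its entries in the wire basis.

For $z=-1$, each entry depends on at most one $\sigma_j$, and the partition function of $g$ is constant. So $F_{-1,p}$ is a polynomial of degree at most $t$ in $\sigma$, and $TF_{-1,p}$ has degree at most $2t$. Averaging a polynomial in $\sigma$ at fixed $y$ gives a polynomial in $y$ of no larger degree \cite{MP}. This proves the first claim.

Now let $z=1$ and $|y|<1$. The collective subspace has the basis
\begin{align}
|0\rangle,\qquad\sum_{j:\,\sigma_j=1}|j,r\rangle\quad(r\le\ell),\qquad\sum_{j:\,\sigma_j=-1}|j,r\rangle\quad(r\le\ell-1).\label{eqn:basis}
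\end{align}
It is invariant under $\bs H_{+1}$ and $\bs H_{-1}$, which agree on its complement. The spectrum of $\bs H_{-1}$ on it does not depend on $\sigma$. Hence the partition function of $g_{+1}(\sigma)$ is a constant times $\sum_se^{\beta\phi_s(y)}$.

Let $\bs\Pi$ be the orthogonal projection onto the collective subspace, and $\bs\Pi_E$ the projection onto the eigenvector of $\bs H_{+1}$ in it with eigenvalue $E$. The Gibbs state is a mixture, with probabilities proportional to $e^{\beta\phi_s}$, of Gaussian states with two-point matrices
\begin{align}
1+(1-\bs\Pi)\tanh(\beta\bs H_{-1}/2)+\sum_{a=1}^\ell\big(\bs\Pi_{s_aE_a}-\bs\Pi_{-s_aE_a}\big).\label{eqn:twopoint}
\end{align}
The vector $\bs\Pi|j,r\rangle$ is zero or is $2/(d(1+\sigma_jy))$ times a vector in (\ref{eqn:basis}). In the basis (\ref{eqn:basis}) the entries of $\bs H_{+1}$ are affine in $y$, and by (\ref{eqn:charpoly}) the projection $\bs\Pi_E$ is the adjugate of $E-\bs H_{+1}$ divided by $U'(E)$. So an entry of $(1-y^2)U'(E)\bs\Pi_E$ in the wire basis is a polynomial of degree $O(\ell)$ in $E$ and $y$, with coefficients depending on at most two of the $\sigma_j$.

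Substitute $y=U(E)$. The polynomial $\prod_{E_c}(1-U(E)/U(E_c))$ is divisible by $U'(E)$, so each entry of $\delta(y)\bs\Pi_E$ becomes a polynomial in $E$ of degree $O(\ell^2)$. Also, $y=\ell^{-1}\sum_aU(s_aE_a)$ is symmetric of degree $2\ell$ in the $s_aE_a$. Hence $\delta(y)$ times any entry of (\ref{eqn:twopoint}) is a symmetric polynomial of degree $O(\ell^2)$ in the $s_aE_a$, whose coefficients do not depend on $s$ and have degree at most two in $\sigma$. Wick's theorem now gives
\begin{align}
F_{+1,p}(\sigma)=\sum_{|I|\le2t}\Big(\prod_{i\in I}\sigma_i\Big)\Phi_{q^I}(y),\qquad\deg q^I=O(\ell^2t).
\end{align}
Taking real parts, we may assume that the $q^I$ are real.

An operator $T$ on a set $S$ of at most $t$ factors is a combination of matrix units. A matrix unit requires one fixed value of $\sigma|_S$ and replaces it by another, which shifts $y$ by a fixed amount $2j/d$ with $|j|\le t$. It therefore maps each term above to $\Phi_{q^I}(y+2j/d)$ times a polynomial of degree at most $3t$ in $\sigma$. Averaging turns the latter into a polynomial of degree at most $3t$ in $y+2j/d$. We absorb it into $q^I$, raising the degree by at most $6\ell t$. For $C_1$ large the total degree is at most $K$.\qed

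\subsubsection*{Proof of Proposition \ref{prop:conjugates}}
We first show that every $q_s$ is an analytic continuation of $q_+$. The curve $U(E)=y$ is parametrized by $E$, so it is irreducible and its monodromy is transitive on the $2\ell$ roots. The monodromy commutes with $E\mapsto-E$. At $y=-1$ we have
\begin{align}
U(2\cos\theta)+1=\frac{2\sin((\ell+1)\theta)\cos(\ell\theta)}{\sin\theta}.
\end{align}
Each factor of the numerator has $\ell$ simple zeros in $(0,\pi)$. A common zero requires $2i\ell=(2i'-1)(\ell+1)$ with $1\le i,i'\le\ell$, and as $\ell$ is odd this happens exactly at $\theta=\pi/2$. So $E=0$ is a double root and all other roots are simple. A loop around $y=-1$ therefore exchanges one pair $\pm E_a$ and fixes the other roots. By transitivity, conjugates of this loop do the same for every $a$, which proves the claim.

The product $\prod_sq_s$ is a symmetric polynomial in the $E_a^2$. It is thus a polynomial in $y$, of degree at most $2^\ell K=N$. If $q\ne0$ in $\mathcal Q$, then by the claim no factor vanishes identically. So $q_+$ vanishes at $y=0$ to order at most $N$. The first $N+1$ Taylor coefficients of $q_+$ therefore determine $q$, and $D_0:=\dim\mathcal Q\le N+1$.

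We make this quantitative using arithmetic. The numbers $e_a=E_a(0)=2\cos(\pi a/(2\ell+1))$ lie in the ring of integers $\mathcal O$ of a Galois number field of degree at most $\ell$. Let $\kappa_a=U'(e_a)$. Differentiation gives $(4-e_a^2)\kappa_a=\pm\kappa$ with $\kappa=4\ell+2$, so $\kappa_a$ divides $\kappa$ in $\mathcal O$. The substitution $E=e_a+\kappa_a\xi$ turns $U(E)=y$ into
\begin{align}
\xi+\xi^2R_a(\xi)=y/\kappa_a^2,\qquad R_a\in\mathcal O[\xi].
\end{align}
Solving recursively shows that $E_a(y)\in\mathcal O[[y/\kappa^2]]$.

Choose a basis of $\mathcal Q$ consisting of products of elementary symmetric polynomials. Each has norm at most $(3\ell)^K$. Form the $(N+1)\times D_0$ matrix whose $i$th row, $0\le i\le N$, lists $\kappa^{2i}$ times the $i$th Taylor coefficient of $q_+$ for $q$ in the basis. It has rank $D_0$ and entries in $\mathcal O$.

A Galois automorphism acts on the $e_a$ by a signed permutation, and in the same way on the series $E_a(y)$. It therefore takes the Taylor coefficients of $q_+$ to those of some $q_s$. By Cauchy's estimate, all conjugates of all entries have size at most $H_0=\kappa^{2N}(3\ell)^K$. A nonzero minor of size $D_0$ is thus an algebraic integer whose conjugates are at most $(D_0H_0)^{D_0}$. Their product is a nonzero integer, so the minor has size at least $(D_0H_0)^{-\ell D_0}$.

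Since $\log H_0=O(N\log\ell)$, Cramer's rule and Cauchy's estimate give
\begin{align}
\|q\|\le e^{C\ell^2N^2}\max_{|y|\le1/10}|q_+(y)|\qquad\text{for all }q\in\mathcal Q,
\end{align}
with the maximum over the complex disc. Apply Lemma \ref{lem:interp} to $q_+$ with $\varrho=1/10$, $\eta=2/d$ and the $W$ given points. For $C_2$ large the remainder contributes at most $\|q\|/2$, and
\begin{align}
\|q\|\le2e^{C\ell^2N^2}W(d/10)^W\max_i|q_+(y_i)|\le d^W\max_i|q_+(y_i)|.
\end{align}
This proves the proposition.\qed

\subsubsection*{Proof of Proposition \ref{prop:growth}}
\begin{lemma}\label{lem:energy}
For real $|y|\le1/10$ we have $\phi'\ge1/(40\ell)$, $\phi''\le-1/(40\ell)$, and $\phi-\phi_s\ge1/(2\ell)$ for $s\ne+$.
\end{lemma}
\begin{proof}
Evaluate (\ref{eqn:charpoly}) at $E=\ii\omega$, with $\omega=2\sinh\vartheta$. Since $\ell$ is odd,
\begin{align}
\prod_a(\omega^2+E_a^2)=y+u(\omega),\qquad u(\omega)=\frac{\cosh((2\ell+1)\vartheta)}{\cosh\vartheta}\ge1.
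\end{align}
Take the logarithmic derivative in $y$ and integrate over $\omega$. This gives
\begin{align}
\phi'(y)=\frac1{2\pi}\int_0^\infty\frac{d\omega}{y+u(\omega)},\qquad\phi''(y)=-\frac1{2\pi}\int_0^\infty\frac{d\omega}{(y+u(\omega))^2}.
\end{align}
For $\omega\le1/\ell$ we have $u\le\cosh(3/2)$ and so $y+u\le5/2$, which gives the first two bounds. At $\omega=1/\ell$ we have $\prod_a(1+\omega^2/E_a^2)=(y+u)/(y+1)<3$. So every $E_a\ge1/(2\ell)$, which gives the third.
\end{proof}

Discard the $j$ with $q^{(j)}=0$, assume that some remain, and set
\begin{align}
G_j(y)=\|q^{(j)}\|\,e^{\beta\phi(y+2j/d)},\qquad G(y)=\max_jG_j(y),\qquad\Lambda=e^{\beta/(10\ell d^2)}.
\end{align}
If $j<j'$, the bound on $\phi''$ shows that $G_j/G_{j'}$ grows by a factor of at least $\Lambda$ at each step of the grid. So the points where a given $G_j$ is maximal are consecutive. By (\ref{eqn:scales}), $|Y_R|\ge(2t+1)(W+2)$, and hence one $G_j$ is maximal at $W+2$ consecutive points of $Y_R$. At the $W$ inner points it exceeds every other $G_{j'}$ by a factor of at least $\Lambda$.

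By Proposition \ref{prop:conjugates}, one of the inner points $y_*$ has $|q^{(j)}_+(y_*+2j/d)|\ge d^{-W}\|q^{(j)}\|$. At $y_*$, the term $(j,+)$ of (\ref{eqn:class}) has size at least $2^{-\ell t}d^{-W}G(y_*)$. Every other term has size at most $2^{\ell t}\Lambda^{-1}G(y_*)$, where for the terms $(j,s)$ we use the third bound of Lemma \ref{lem:energy}. There are at most $(2t+1)2^\ell$ terms, and $W\log d=o(\log\Lambda)$ by (\ref{eqn:scales}). Therefore
\begin{align}
\|f\|_R\ge|f(y_*)|\ge d^{-2W}G(y_*).\label{eqn:dominant}
\end{align}

Part $i)$ follows because $\phi\ge0$.

For part $ii)$, let $y\in Y_L$. Then $y_*-y\ge1/40$, so the bound on $\phi'$ gives $G(y)\le e^{-\beta/(1600\ell)}G(y_*)$. Also $|f(y)|\le(2t+1)2^{\ell(t+1)}G(y)$. Combine these with (\ref{eqn:dominant}) and $W\log d=o(\beta/\ell)$.

For part $iii)$, put $r=\|f+P\|_{LR}$. Lagrange interpolation on $Y_L$ and part $ii)$ give
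\begin{align}
\max_{[-1,1]}|P|\le d^{K+1}\|P\|_L\le d^{K+1}\big(r+\|f\|_L\big)\le d^{K+1}r+\tfrac12\|f\|_R.
\end{align}
Together with $\|f\|_R\le r+\max_{[-1,1]}|P|$, this gives both bounds.\qed

\subsubsection*{Proof of Proposition \ref{prop:env}}
We first replace the circuit by a system of constraints in which any few variables can be simulated. We then store each variable in a ferromagnet.

\begin{lemma}\label{lem:private}
From $\mathcal C$ and an integer $k'$ one can construct in polynomial time a system of constraints, each on at most five Boolean variables, with distinguished output variables $\tau_1,\ldots,\tau_d$, such that a uniformly random solution has the following properties. The outputs have law $\pi$. For any set of at most $k'$ variables, their conditional law given all the outputs depends on at most $2k'$ outputs, and can be computed from $\mathcal C$ in time $2^{O(k'^5)}\mathrm{poly}(S_0)$.
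\end{lemma}
\begin{proof}
Write $\mathcal C$ with NAND gates, and express it by equations over $\mathbb F_2$ in its wire values. There is one equation $u_3+u_1u_2+1=0$ per gate, one setting the accept bit to $1$, and one equating each output wire with a new variable $\tau_j$. Replace each wire value by a sum of $2k'+1$ new variables, its \textit{shares}. After expansion and padding with zeros, each equation says that a sum of $k''=(2k'+2)^2$ monomials vanishes, and each monomial involves at most two variables.

For each equation take a $k''\times k''$ grid graph, with a new variable on every edge. Require that the edges at the top vertex of column $i$ sum to the $i$th monomial, and that the edges at every other vertex sum to zero. These are our constraints. They are solvable exactly when the equation holds, and then the number of solutions is always the same. So a uniform solution consists of a uniform accepted input, uniform shares of its wire values, and independent uniform solutions on the grids. This proves the first property.

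Suppose at most $k'$ edges of one grid are observed. Call a column \textit{touched} if one of its vertical edges is observed. The untouched columns, together with a row that has no observed edge, form a connected graph with no observed edge. Changing an even number of monomials on untouched columns can be compensated by flipping a fixed set of edges of this graph, and this is a bijection of solution sets. Hence the law of the observed edges depends only on the monomials of the touched columns.

So, given all shares and outputs, the law of any $k'$ variables is a known function of at most $2k'$ of them. Any $2k'$ shares are uniform and independent of all wire values and outputs. Averaging over them gives the second property. The computation involves $O(k'^5)$ variables and can be done by enumeration.
\end{proof}

\begin{lemma}\label{lem:ferro}
Consider the Ising ferromagnet with unit couplings on a $V\times V$ box with free boundary, at $\beta\ge\beta_0$. Let $1\le R\le V/10$ and $\eta=V^2e^{-R}$. Up to total variation distance $\eta$, its spins have the form $x_u=\tau\xi_u$, where $\tau$ is a uniform sign independent of the signs $\xi_u$. The moments $m_A=\E\,\xi_A$ satisfy
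\begin{align}
m_u\ge1-e^{-\beta},\qquad|m_{A\cup A'}-m_Am_{A'}|\le8\eta\quad\text{if }\mathrm{dist}_\infty(A,A')\ge R.
\end{align}
If some site is at distance at least $R$ from $A$, then $m_A$ can be computed to within $O(\eta)$ in time $\mathrm{poly}(V)$.
\end{lemma}
\begin{proof}
Call two edges adjacent if they border a common plaquette. The \textit{contours} of a configuration are the connected components of its set of unsatisfied edges. Configurations modulo the global flip correspond to families of disjoint, non-adjacent contours, and a contour $\Gamma$ has activity $e^{-2\beta|\Gamma|}$. At most $C^i$ contours of size $i$ contain a given edge. By the Peierls bound, for $\beta_0$ large the probability of a contour larger than $R$ is at most $\eta$. Condition on there being none.

Each remaining contour is a cut, one side of which lies in the bounding rectangle of the contour. Call that side its interior. Let $\xi_u$ be $-1$ raised to the number of contours whose interior contains $u$. Then $\tau=x_u\xi_u$ does not depend on $u$, and by flip symmetry it is uniform and independent of the contours. The Peierls bound also gives $\Pr(\xi_u=-1)\le\sum_{i\ge1}C^ie^{-2\beta i}\le e^{-\beta}/2$.

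The moment $m_A$ is a ratio of two contour partition functions. In the numerator, an activity changes sign if the interior meets $A$ in an odd number of sites. We use the theorem of Koteck\'y and Preiss \cite{KP} in the following form. For $\beta_0$ large and any real activities bounded by $e^{-2\beta|\Gamma|}$, the logarithm of the partition function is a sum of real terms $\Psi(\mathcal X)$ over connected families $\mathcal X$ of contours. Each term depends only on the activities in $\mathcal X$, and $\sum|\Psi(\mathcal X)|e^{\|\mathcal X\|}\le1$, where $\|\mathcal X\|$ is the total size and the sum is over the families covering a given edge.

In $\log m_{A\cup A'}-\log m_A-\log m_{A'}$, every family cancels unless its interiors meet both $A$ and $A'$. This forces $\|\mathcal X\|\ge R$. The expression is therefore at most $4\cdot2V^2e^{-R}$ in size. Since the moments are at most one, the stated bound follows.

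The zero-field partition function of a planar graph, with arbitrary edge factors $1+a_{uv}x_ux_v$, can be computed as a Pfaffian \cite{Fisher}. For $|A|$ even, $x_A$ is a product of terms $x_ux_v$ along paths, and these can be absorbed into the edge factors. So $\E\,x_A=m_A+O(\eta)$ is computable in polynomial time. Three mutually distant sites $u,v,v'$ then give $m_um_v$, $m_um_{v'}$ and $m_vm_{v'}$, and hence $m_u$. For $|A|$ odd, take $u$ far from $A$ and use $m_A=m_{A\cup\{u\}}/m_u+O(\eta)$.
\end{proof}

Apply Lemma \ref{lem:private} with $k'=5k$. Let $n_0=\mathrm{poly}(S_0,k)$ bound the numbers of variables and of constraints, and set
\begin{align}
L=C(n_0+B),\qquad J=n_0L,\qquad R=CJ,\qquad V=10R(J+k).
\end{align}
Give each variable its own $V\times V$ ferromagnet. In each box select $J+1$ sites, called \textit{ports}, at mutual distances at least $3R$. The control $\sigma_j$ is the first port in the box of $\tau_j$. We use the same positions in every box, and let $m$ be the moment $m_u$ at the first port.

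Let $\chi$ be the indicator function of a constraint, written as a multilinear polynomial in its at most five variables. Choose an unused port $u_i$ in the box of each of these variables, and add the interaction whose Boltzmann factor is
\begin{align}
1+2^{-6}\chi(x_{u_1}/m_{u_1},x_{u_2}/m_{u_2},\ldots)\in[\tfrac12,\tfrac32].
\end{align}
We call this a \textit{contact}. Add $L$ contacts for each constraint. Each port is used at most once, so the degree is bounded, and all coefficients are at most one.

We compute expectations in the uncoupled ferromagnets with the contact factors inserted, conditioning on the vector $\tau$ of signs from Lemma \ref{lem:ferro}. The ports of one contact lie in different boxes, so its factor has conditional mean $1+2^{-6}\chi(\tau)$. The conditional law of $\sigma_j$ is given by the $j$th factor $\bs M_j(\tau_j,\sigma_j)$ of $\bs M$.

Fix $A$. Call a contact or a control \textit{near} if one of its ports is within distance $R$ of a site of $A$ in the same box. Each site of $A$ makes at most one port near. Let $I$ be the set of near controls. Group $A$ with all near contacts and controls, and let each other contact or control form its own group. Within any box, different groups are at distance at least $R$.

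Expand $F$ and the contact factors in monomials, and factor each moment across the groups by Lemma \ref{lem:ferro}. The unnormalized expectation of $x_AF(\sigma)$ becomes
\begin{align}
\E_\tau\bigg[\prod_\chi\big(1+2^{-6}\chi(\tau)\big)^L\sum_\sigma G_A(\tau,\sigma|_I)\prod_{j\notin I}\bs M_j(\tau_j,\sigma_j)\,F(\sigma)\bigg],\label{eqn:factor}
\end{align}
with error at most $e^{O(J)}V^2e^{-R}\max|F|$. Here $G_A(\tau,\sigma|_I)$ is the conditional mean of the product of $x_A$, the near contact factors, and the indicator that the near controls equal $\sigma|_I$, divided by the conditional means of the near contact factors. It is bounded by $2^k$ and depends on at most $5k$ coordinates of $\tau$. It is built from $2^{O(k)}$ moments, each computable by Lemma \ref{lem:ferro}.

The normalizing constant is the case $A=\emptyset$, $F=1$, where (\ref{eqn:factor}) is at least one. After normalization, the law of $\tau$ in (\ref{eqn:factor}) is within $2^{n_0}(1+2^{-6})^{-L}$ of the uniform law on solutions. For $C$ large, all these errors sum to at most $2^{-B}\max|F|$.

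Finally, average $G_A$ over a uniform solution with given outputs. By Lemma \ref{lem:private} the result is computable and depends on at most $10k$ outputs. Let $S$ consist of these and of $I$, so that $|S|\le11k$. The normalized expression is then $\langle\pi,(G'\otimes\bs M_{S^c})F\rangle$ for a computable operator $G'$ on the factors in $S$. Since $\bs M$ is symmetric, this equals $\langle\bs M\pi,T_AF\rangle$ with $T_A=\bs M_S^{-1}G'$. The bound on $\|T_A\|$ follows from $m\ge1/2$.\qed

\section{Corrections to the ideal reduction}\label{sec:precision}
The proof of Theorem \ref{thm:hard} used exact real numbers. Four adjustments turn it into a polynomial-time reduction. Let $B$ be at least the size of $\psi$ and at least $C\beta k^5$. The constants in the running times below may depend on $\beta$, but the exponents of $B$ are absolute.

\begin{enumerate}
\item The functions $w_0,w_1$ are found by linear programming. Condition (\ref{eqn:admissible}) becomes linear once upper and lower bounds for each function are added as variables. Condition (\ref{eqn:hide}) need only be imposed on the $2^{O(k^5)}$ functions $TF_{z,p}$ with $T$ a matrix unit, and we impose it with tolerance $2^{-B}$. The coefficients are computed, to higher precision, by exponentiating matrices of size $2^{O(k^5)}$. Theorem \ref{thm:hide} guarantees feasibility. In its part $i)$ we try each of the $\mathrm{poly}(k)$ possible values of $\beta'$ and keep a feasible one.

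\item The circuit samples $\pi_0$ and $\pi_1$ with error $2^{O(d)-B}$, by comparing a seed of $B$ bits with a table of thresholds. Its size is at most $S_0=2^{O(d)}\mathrm{poly}(B)$ whatever the thresholds are. So $m$ can be computed before the table, and the construction is not circular.

\item The functions $|F_{z,p}|$ are at most $e^{O(\beta d\ell)}$, and $F_{z,1}$ is at least $e^{-O(\beta d\ell)}$. Since $d\ell=O(k^5)$, all the errors above, including that of Proposition \ref{prop:env}, change (\ref{eqn:simulate}) by at most $e^{O(\beta k^5)}2^{-B}\le2^{-B/2}$.

\item The number of qubits, and the time needed to construct the instance or answer a query, are at most $2^{O(k^5)}B^{C'}$ for an absolute integer $C'$. For $B$ large we add idle qubits so that $n=B^{C'+1}$. Then $2^{-B/2}\le2^{-n^c}$ for any $c<1/(C'+1)$, and the answers meet the requirement of Section \ref{sec:hard}.
\end{enumerate}

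This completes the proof of Theorem \ref{thm:hard}. For Corollary \ref{cor:n}, choose $B$ and $n=B^{C'+1}$ first, and let $k=\lfloor(\log n)^{1/14}\rfloor$. Then $1/n\le\exp(-k^{14})$ and $2^{O(k^5)}=n^{o(1)}$, so the same reduction applies with $\epsilon=1/n$ and runs in polynomial time.

\end{document}
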